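# The boosted HP filter is a local average: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei, Phillips and Shi showed that the boosted HP filter recovers integrated trends of every order and trends with a root local to unity. This paper gives a short, self-contained proof. After $m$ iterations with smoothing parameter $\lambda$, the fitted cycle is at most an absolute constant times the largest change in the data over $\lceil(\lambda/m)^{1/4}\rceil$ periods. Consistency follows whenever the standardized series has a continuous limit. The argument applies to the exact finite-sample filter, endpoints included. It needs no series expansion of the limit process, strong approximation or pseudo-differential calculus.

## 1 Introduction

Measuring a business cycle requires a decision about which movements in the data are permanent. The usual starting point is to write an observed series as a trend plus a cycle, $x_t=f_t+c_t$ for $t=1,\dots,n$. The filter of Hodrick and Prescott (1997), a form of Whittaker's (1923) graduation, estimates the trend by

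$$
\hat f^{\rm HP}=\arg\min_{f}\Big\{\sum_{t=1}^n(x_t-f_t)^2+\lambda\sum_{t=3}^n(\Delta^2f_t)^2\Big\}. \tag{1}
$$

Phillips and Jin (2021) argued that quarterly practice is well described by $\lambda=\mu n^4$ with $\mu>0$ fixed. At this rate, they found, part of a stochastic trend remains in the fitted cycle. Phillips and Shi (2021, hereafter PS) proposed filtering the residual repeatedly, an instance of $L_2$-boosting (Bühlmann and Yu, 2003). They obtained consistency of this boosted HP (bHP) filter for unit root processes. Mei, Phillips and Shi (2022, hereafter MPS) extended consistency to $I(q)$ and local unit root processes, and Biswas, Sabzikar and Phillips (2022) treated long range dependence.

The proof in MPS has several stages. The filter is replaced by a two-sided lag operator, and the data are coupled to their Gaussian limit by strong approximation. The limit is then expanded by means of the Karhunen–Loève series and truncated at a logarithmic rate. Finally, operator calculus is applied to each exponential and polynomial term. Each limit process needs its own expansion.

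The present paper replaces these stages with one deterministic inequality for the cycle $\hat c^{(m)}$ fitted after $m$ iterations:

$$
\max_{t}|\hat c^{(m)}_t|\le C\max_{|s-t|\le H}|x_s-x_t|,\qquad H=\big\lceil(\lambda/m)^{1/4}\big\rceil. \tag{2}
$$

Here $C$ is an absolute constant. If $\lambda=\mu n^4$ and $m,n\to\infty$, the window $H$ is a vanishing fraction of the sample. Continuity of the limit process then gives Theorems 1 and 2 and Corollary 1 of MPS together, with no restriction on the relative growth of $m$ and $n$. The proof of (2) has two steps. A weighted form of the normal equations bounds a single HP pass, and a geometric series transfers that bound to $m$ passes.

Both steps use known devices. Silverman (1984) and Nychka (1995) showed that smoothing splines are local averages, the latter with an exponential bound on the weights. Scaled Sobolev inequalities like the one below are standard in that literature (see Eggermont and LaRiccia, 2006). Exact HP weights were derived by de Jong and Sakarya (2016) and Cornea-Madeira (2017). We avoid such formulas by using the exponential weighting of Combes and Thomas (1973), which Davies (1995) applied to higher order operators. Our second step adapts the proof that Ritt's resolvent condition implies bounded powers (Lyubich, 1999; Nagy and Zemánek, 1999; Borovykh, Drissi and Spijker, 2000). PS already observed that raising $m$ resembles lowering $\lambda$. The contribution here is inequality (2) and the resulting proof of consistency. None of these works is invoked in the proofs.

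Section 2 states the basic lemma, Section 3 draws the consistency theorems from it, and Section 4 concludes. All proofs are in the Appendix.

## 2 Local averaging by the HP filter

Let $n\ge3$. For $y\in\mathbb C^n$ write

$$
\Delta y=(y_s-y_{s-1})_{s=2}^n,\qquad \Delta^2y=D_n'y=(y_s-2y_{s-1}+y_{s-2})_{s=3}^n .
$$

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $y^*$ is the conjugate transpose. The letter $C$ denotes an absolute constant that may change between occurrences.

For complex $\kappa$ with $\operatorname{Re}\kappa>0$, define

$$
S_\kappa=(I_n+\kappa D_nD_n')^{-1},\qquad R_\kappa=I_n-S_\kappa .
$$

The inverse exists because $D_nD_n'$ has nonnegative eigenvalues. The solution of (1) is $S_\lambda x$. The bHP filter with $m\ge2$ iterations (Algorithm 1 of MPS) returns

$$
\hat c^{(m)}=R_\lambda^mx,\qquad \hat f^{(m)}=x-\hat c^{(m)} .
$$

### 2.1 Bandwidth Effects

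For an $n\times n$ matrix $M$ and $H\ge1$, consider the norm

$$
N_H(M)=\max_t\sum_{s=1}^n|M_{ts}|\Big(1+\frac{|s-t|}{H}\Big).
$$

A bound on $N_H(M)$ says that the weights in each row are absolutely summable and concentrated within a distance of order $H$ from the diagonal.

**Lemma 1.** *The following hold for every $n\ge3$.*

*(a) If $\operatorname{Re}\kappa>0$ and $H\ge1$, then $N_H(R_\kappa)\le C\,(1+|\kappa|^{1/4}/H)$.*

*(b) If $\lambda>0$, $m\ge2$ and $H=\lceil(\lambda/m)^{1/4}\rceil$, then $N_H(R_\lambda^m)\le C$, and (2) holds for every $x\in\mathbb R^n$.*

Thus one pass has bandwidth $\lambda^{1/4}$, and $m$ passes reduce it to $(\lambda/m)^{1/4}$. Complex smoothing parameters serve only to pass from (a) to (b).

**Remark 1.** Uniformity in $m$ is the substance of part (b). MPS pass a uniformly small approximation error through the $m$th power of the residual operator. They justify the corresponding step for one pass by absolute summability of the weights, but iterating that bound gives a constant growing geometrically in $m$. Part (b) gives a uniform bound, and does so for the filter that is actually computed.

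## 3 Applications

Let $\rightsquigarrow$ denote weak convergence in the Skorokhod space $D[0,1]$. For $r<1/n$ we read $\lfloor nr\rfloor$ as $1$, which does not affect convergence to a continuous limit. The data may form a triangular array.

**Proposition 1.** *Suppose that $b_n^{-1}x_{\lfloor n\cdot\rfloor}\rightsquigarrow X$ for constants $b_n>0$ and a process $X$ with continuous paths. If $n\to\infty$ and $\lambda/(mn^4)\to_p0$, then*

$$
b_n^{-1}\|\hat c^{(m)}\|_\infty\to_p0\qquad\text{and}\qquad b_n^{-1}\hat f^{(m)}_{\lfloor n\cdot\rfloor}\rightsquigarrow X .
$$

Because (2) is deterministic, $\lambda$ and $m$ may depend on the data.

### 3.1 Integrated Processes

Let $B_1=B$ be a Brownian motion with variance $\omega^2$, and set $B_q(r)=\int_0^rB_{q-1}(s)\,ds$ for $q\ge2$.

**Theorem 1 (MPS, Theorem 1).** *Let $q$ be a positive integer, and suppose that $n^{1/2-q}x_{\lfloor n\cdot\rfloor}\rightsquigarrow B_q$. If $\lambda=\mu n^4$, then*

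$$
n^{1/2-q}\hat f^{(m)}_{\lfloor n\cdot\rfloor}\rightsquigarrow B_q\qquad\text{as }m,n\to\infty .
$$

The functional law is the only assumption on the data. The linear process and moment conditions that support the strong approximation in MPS are not used. The unit root case $q=1$, due to PS, needs no separate argument.

### 3.2 Local Unit Root Processes

A trend with autoregressive root $e^{c/n}$, $c\in\mathbb R$, leads to the diffusion $J_c(r)=\int_0^re^{c(r-s)}\,dB(s)$.

**Theorem 2 (MPS, Theorem 2).** *Suppose that $n^{-1/2}x_{\lfloor n\cdot\rfloor}\rightsquigarrow J_c$. If $\lambda=\mu n^4$, then $n^{-1/2}\hat f^{(m)}_{\lfloor n\cdot\rfloor}\rightsquigarrow J_c$ as $m,n\to\infty$.*

### 3.3 Deterministic Trends

Let $d_n(t)=\sum_{j=0}^J\beta_{n,j}t^j$ and $d(r)=\sum_{j=0}^J\beta_jr^j$.

**Corollary 1 (MPS, Corollary 1).** *Let $x_t=x_t^0+d_n(t)$, where $n^{1/2-q}x^0_{\lfloor n\cdot\rfloor}\rightsquigarrow B_q$ and $n^{j+1/2-q}\beta_{n,j}\to\beta_j$ for $0\le j\le J$. If $\lambda=\mu n^4$, then*

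$$
n^{1/2-q}\hat f^{(m)}_{\lfloor n\cdot\rfloor}\rightsquigarrow B_q+d\qquad\text{as }m,n\to\infty .
$$

*The same holds with $q=1$ and $J_c$ in place of $B_q$.*

## 4 Conclusion

Boosting narrows the bandwidth of the HP filter while keeping the sum of its absolute weights bounded. It therefore recovers any trend with a continuous limit, uniformly over the sample. The form of that limit plays no role, so Proposition 1 also covers fractional Brownian motion and non-Gaussian diffusions. Whether a particular stopping rule iterates long enough to meet the condition of Proposition 1 is a separate question, not addressed here.

## Appendix A: Proofs

### A.1 Preparatory Results

We first record a standard discrete Sobolev inequality.

**Lemma A.1.** *Let $y\in\mathbb C^n$, let $h$ be an integer with $1\le h\le n/2$, and put $E=\|y\|+h^2\|\Delta^2y\|$. Then $h\|\Delta y\|\le3E$ and $\sqrt h\,\|y\|_\infty\le4E$.*

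*Proof.* For $h<s\le n$, telescoping gives

$$
h\,\Delta y_s=y_s-y_{s-h}+\sum_{i=1}^{h-1}(h-i)\,\Delta^2y_{s+1-i}.
$$

By the triangle inequality, the last $n-h$ entries of $h\Delta y$ have Euclidean norm at most $2E$. Reversing time gives the same bound for the first $n-h$ entries. These two groups cover all entries, so $h\|\Delta y\|\le2\sqrt2E\le3E$.

Any date $s$ lies in a block of $h$ consecutive dates. Some date $j$ in the block has $|y_j|\le\|y\|/\sqrt h$, and Cauchy–Schwarz gives $|y_s-y_j|\le\sqrt h\,\|\Delta y\|$. Hence $\sqrt h\,|y_s|\le\|y\|+h\|\Delta y\|\le4E$. ∎

*Proof of Lemma 1.* **Part (a).** Put $h=\min\{\lceil|\kappa|^{1/4}\rceil,\lfloor n/2\rfloor\}$ and $\varepsilon=10^{-3}$. It suffices to prove

$$
|(S_\kappa)_{st}|\le Ch^{-1}e^{-\varepsilon|s-t|/h}\qquad\text{for all }s,t. \tag{A.1}
$$

Indeed, summing (A.1) gives $N_H(S_\kappa)\le C(1+h/H)$, while $N_H(I_n)=1$ and $h\le1+|\kappa|^{1/4}$.

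If $|\kappa|\le h^4$, let $a$ be either of $\pm\varepsilon/h$. Otherwise let $a=0$. Fix $t$, let $\mathbf e_t$ be the $t$th unit vector, and define

$$
W=\operatorname{diag}\big(e^{a(s-t)}\big)_{s=1}^n,\qquad y=WS_\kappa\mathbf e_t,\qquad Q=\big(\|y\|^2+|\kappa|\,\|\Delta^2y\|^2\big)^{1/2}.
$$

If $|\kappa|\le1$, then $h=1$ and $\|\Delta^2y\|\le4\|y\|$. If $|\kappa|>1$, then $h^2\le4|\kappa|^{1/2}$. In both cases $h^2\|\Delta^2y\|\le4Q$, so Lemma A.1 yields

$$
h\|\Delta y\|\le15Q,\qquad \sqrt h\,\|y\|_\infty\le20Q. \tag{A.2}
$$

Entry $s$ of $D_n'W^{\pm1}y$ equals $e^{\pm a(s-1-t)}(\Delta^2y_s+v^\pm_s)$, where

$$
v_s^\pm=\pm(\sinh a)(y_s-y_{s-2})+(\cosh a-1)(y_s+y_{s-2}).
$$

Multiply the equation $(I_n+\kappa D_nD_n')W^{-1}y=\mathbf e_t$ on the left by $(Wy)^*$. The exponential factors cancel, leaving

$$
\bar y_t=\|y\|^2+\kappa\,(\Delta^2y+v^+)^*(\Delta^2y+v^-). \tag{A.3}
$$

Since $|\sinh a|\le2|a|$ and $\cosh a-1\le a^2$, (A.2) gives

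$$
\|v^\pm\|\le4|a|\,\|\Delta y\|+2a^2\|y\|\le62\,\varepsilon Q/h^2 .
$$

Either $|\kappa|\le h^4$ or $v^\pm=0$, so $|\kappa|^{1/2}\|v^\pm\|\le Q/15$. By Cauchy–Schwarz, the three terms of (A.3) involving $v^\pm$ have total modulus at most $Q^2/5$. The remaining part, $\|y\|^2+\kappa\|\Delta^2y\|^2$, has modulus at least $Q^2/\sqrt2$ because $\operatorname{Re}\kappa>0$. Using (A.2) again,

$$
\|y\|_\infty\ge|y_t|\ge Q^2/2\ge h\|y\|_\infty^2/800 .
$$

Thus $e^{a(s-t)}|(S_\kappa)_{st}|\le800/h$ for all $s$. If $|\kappa|\le h^4$, the two signs of $a$ give (A.1). Otherwise $h=\lfloor n/2\rfloor$ and $|s-t|\le2h$, so the bound with $a=0$ already gives (A.1).

**Part (b).** For $|z|<1$,

$$
\sum_{j\ge1}z^{j-1}R_\lambda^j=\frac{R_{(1-z)\lambda}}{1-z}. \tag{A.4}
$$

To verify this, diagonalize $\lambda D_nD_n'$. At an eigenvalue $b\ge0$, $R_\lambda$ equals $b/(1+b)$ and both sides equal $b/(1+(1-z)b)$.

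Square (A.4) and extract the coefficient of $z^{m-2}$ on the circle $z=(1-1/m)e^{i\theta}$:

$$
(m-1)R_\lambda^m=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{z^{2-m}}{(1-z)^2}\,R_{(1-z)\lambda}^2\,d\theta. \tag{A.5}
$$

On this circle $|z|^{2-m}\le e$, and $\tau=m|1-z|$ satisfies

$$
\tau^2=1+4m(m-1)\sin^2(\theta/2)\ge1+m^2\theta^2/5 .
$$

Since $\operatorname{Re}(1-z)>0$ and $|(1-z)\lambda|^{1/4}\le\tau^{1/4}H$, part (a) gives $N_H(R_{(1-z)\lambda})\le C\tau^{1/4}$. The norm $N_H$ is submultiplicative, because

$$
1+|s-t|/H\le(1+|s-j|/H)(1+|j-t|/H).
$$

Taking norms in (A.5) and substituting $u=m\theta$, we obtain

$$
N_H(R_\lambda^m)\le\frac{Cm^2}{m-1}\int_{-\pi}^{\pi}\tau^{-3/2}\,d\theta\le C\int_{-\infty}^{\infty}(1+u^2/5)^{-3/4}\,du\le C .
$$

Finally, $R_\lambda$ annihilates constant vectors, so $\hat c^{(m)}_t=\sum_s(R_\lambda^m)_{ts}(x_s-x_t)$. Moving from $t$ to $s$ in steps of length at most $H$ gives

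$$
|x_s-x_t|\le\Big(1+\frac{|s-t|}{H}\Big)\max_{|j-k|\le H}|x_j-x_k| .
$$

Together with $N_H(R_\lambda^m)\le C$, this proves (2). ∎

### A.2 Main Results

*Proof of Proposition 1.* Let $X_n=b_n^{-1}x_{\lfloor n\cdot\rfloor}$ and $w(g,\delta)=\sup_{|r-r'|\le\delta}|g(r)-g(r')|$. Fix $\delta,\eta>0$. Since $H/n\le(\lambda/(mn^4))^{1/4}+1/n\to_p0$, inequality (2) gives

$$
b_n^{-1}\|\hat c^{(m)}\|_\infty\le C\,w(X_n,\delta)
$$

with probability tending to one. Skorokhod convergence to a continuous function is uniform, so the continuous mapping theorem gives $w(X_n,\delta)\to_d w(X,\delta)$. Hence

$$
\limsup P\big(b_n^{-1}\|\hat c^{(m)}\|_\infty\ge\eta\big)\le P\big(C\,w(X,\delta)\ge\eta\big).
$$

The right side tends to zero as $\delta\downarrow0$, because the paths of $X$ are uniformly continuous. This proves the first claim. The second follows from Slutsky's lemma and $\hat f^{(m)}=x-\hat c^{(m)}$. ∎

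*Proof of Theorems 1 and 2.* Along any sequence with $m,n\to\infty$, we have $\lambda/(mn^4)=\mu/m\to0$. Both $B_q$ and $J_c$ have continuous paths. Apply Proposition 1 with $b_n=n^{q-1/2}$ and $b_n=n^{1/2}$, respectively. ∎

*Proof of Corollary 1.* Uniformly in $r\in[0,1]$,

$$
n^{1/2-q}d_n(\lfloor nr\rfloor)=\sum_{j=0}^Jn^{j+1/2-q}\beta_{n,j}\Big(\frac{\lfloor nr\rfloor}{n}\Big)^j\to d(r).
$$

The standardized data therefore converge weakly to the continuous process $B_q+d$, or to $J_c+d$, and Proposition 1 applies. ∎
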